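# A Short Proof of Two-Phase Convergence in Stochastic Aligned Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In aligned multi-objective optimization, one point minimizes every objective. The DUNAMOO algorithm of Anonymous (2026) seeks this point by choosing mixture weights on one minibatch and using them on the next. Its convergence theorem bounds the expected time to reach a near region and gives a localized geometric bound afterwards. We give a short, self-contained proof of that theorem with the same hypotheses, stopping times and constants. A single three-point inequality accounts for the delay, and a single Taylor expansion accounts for curvature. The argument also gives slightly better constants and needs a weaker form of self-concordance.

## 1 Introduction

Several training objectives can describe the same solution while carrying different information about it. Efroni et al. (2025) call this setting aligned multi-objective optimization (AMOO) and analyze adaptive weighting with exact feedback. Anonymous (2026), henceforth *the source paper*, treats minibatch feedback. It introduces delayed update normalized AMOO (DUNAMOO) and proves a two-phase guarantee for it.

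The main difficulty is timing. The weight $w_{k+1}$ is known to be good at $x_k$, but it is used at $x_{k+1}$, which depends on the same batch. The original proof transports the objective gap from one iterate to the other. It then eliminates the resulting error through a recursion in three consecutive squared distances.

> *Can the gap at the old iterate be charged directly to the progress of the algorithm?*

It can. Every convex $\beta$-smooth function $f$ with minimizer $x_\star$ satisfies

$$f(x)-f(x_\star)\le\langle\nabla f(y),y-x_\star\rangle+\beta\|x-y\|^2\qquad\text{for all }x,y. \tag{1}$$

Take $x=x_k$, $y=x_{k+1}$, and let $f$ be the newly selected mixture. Up to noise, the next update pays for the first term on the right, and the current update pays for the second. The gap at $x_{k+1}$ is never needed.

**Contributions.**

- **A direct treatment of delay.** Inequality (1) bounds the decrease of the source paper's energy in one three-line computation. It replaces the transport lemma and the one-lag recursion.
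- **Curvature without a differential equation.** We expand one fixed mixture at the optimum and bound the Taylor remainder by the gap itself. Singular Hessians and quadratics need no separate treatment in this step.
- **The full theorem.** Section 5.2 proves every clause of the source paper's Theorem 1 and invokes none of its lemmas. Appendix A does the same for its extension to general steps and selectors.

## 2 Related work

**Aligned optimization.** Two-phase bounds for deterministic AMOO are due to Efroni et al. (2025), and convex maximum-gap bounds to Kretzu et al. (2025). The algorithm, energy and theorem studied here belong to the source paper, which contains the only earlier proof we know. We keep its plan of deriving a drift inequality and stopping it. Our selection step is also its argument, applied to a fixed comparator. The main simplifications are in the delay and curvature steps.

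**Three-point inequalities.** The three-point inequality behind (1) is standard (see Clason & Valkonen, 2020, Section 7.1). Related multi-point estimates are used for stale gradients (Agarwal & Duchi, 2011). Here the stale object is the weight, and we choose the third point to be $x_\star+x-y$.

**Generalized self-concordance.** Bach (2010) introduced the condition that third derivatives be bounded linearly by second derivatives. Smooth self-concordant functions satisfy it, and mixtures preserve it (Sun & Tran-Dinh, 2019, Propositions 4(b) and 1). Growth bounds of the kind we need are known under this condition (Bach, 2010, Proposition 1; Abeille et al., 2021, Appendix F). Bach (2014, Appendix B) also bounds one Taylor remainder by another. We use these ideas and prove the required bound directly.

**Drift analysis.** The final stopping step uses the classical additive and multiplicative drift arguments, surveyed by Lengler (2017).

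## 3 Preliminaries

**Notation.** Norms are Euclidean, $\mathbf 1$ is the all-ones vector, and $\Delta_m$ is the probability simplex in $\mathbb R^m$. We write $\mathbf 1_A$ for an indicator, $s\wedge t=\min\{s,t\}$ and $\inf\varnothing=\infty$.

### 3.1 Aligned objectives

The objectives are $f_i(x)=\mathbb E\,\ell_i(x;\mathsf Z)$ for $x\in\mathbb R^n$ and $i=1,\dots,m$. For $w\in\Delta_m$, put $f_w=\sum_iw_if_i$.

**Definition 1 (Alignment).** The objectives are aligned if some point $x_\star$ minimizes all of them. We write $f_i^\star=f_i(x_\star)$.

### 3.2 Geometry and feedback

**Assumption 1 (Smooth convexity).** Every $f_i$ is convex and $C^2$, and for some $\beta>0$ and all $x,y$,
$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac\beta2\|y-x\|^2 .$$
In particular, $0\preceq\nabla^2f_i\preceq\beta I$.

**Assumption 2 (Self-concordance).** Every $f_i$ is $C^3$, and for some $M_{\rm f}\ge0$ and all $x,d$,
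$$|\nabla^3f_i(x)[d,d,d]|\le2M_{\rm f}\big(d^\top\nabla^2f_i(x)d\big)^{3/2}.$$

The local mixture curvature is $\mu_{\rm L}=\max_{w\in\Delta_m}\lambda_{\min}(\nabla^2f_w(x_\star))\le\beta$. Throughout, $v\in\Delta_m$ is a fixed weight attaining this maximum.

**Minibatch moments.** Sample gradients are unbiased. Let $r(x;\mathsf Z)=(\ell_i(x;\mathsf Z)-f_i(x))_{i=1}^m$ and $P=I-\mathbf 1\mathbf 1^\top/m$. For all $x$ and $i$, assume

$$\mathbb E\|Pr(x;\mathsf Z)\|^2\le\nu_\Delta^2,\qquad \mathbb E\|\nabla\ell_i(x;\mathsf Z)-\nabla f_i(x)\|^2\le\sigma_{\rm g}^2. \tag{2}$$

## 4 The DUNAMOO algorithm

The algorithm starts from a fixed $x_0$ and $w_0=\mathbf 1/m$. Iteration $k$ draws $N\ge1$ i.i.d. samples, independently of the history $\mathcal F_k$, which determines $x_k$ and $w_k$.

Column $i$ of the matrix $\widehat J_k$ is the batch average of $\nabla\ell_i(x_k;\mathsf Z)$. Entry $i$ of the vector $\widehat\Delta_k$ is the batch average of $\ell_i(x_k;\mathsf Z)-f_i^\star$, possibly shifted by an offset common to all $i$. The update is

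$$x_{k+1}=x_k-\eta\widehat J_kw_k,\qquad w_{k+1}\in\arg\max_{w\in\Delta_m}\big\{2\widehat\Delta_k^\top w-\eta\|\widehat J_kw\|^2\big\}. \tag{3}$$

Any measurable tie-breaking rule is allowed. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $V_k=\|x_k-x_\star\|^2$.

## 5 Convergence analysis

### 5.1 Main convergence theorem

The source paper's energy, rate and residual are

$$\mathcal L_k=\tfrac43\mathbb E_kV_{k+1}+\tfrac23V_k,\qquad q=\frac{\mu_{\rm L}}{12\beta},\qquad \mathcal E_\infty=\Big(\frac{34}{3\beta\mu_{\rm L}}+\frac2{3\beta^2}\Big)\frac{\sigma_{\rm g}^2}N+\frac{32\nu_\Delta}{3\mu_{\rm L}\sqrt N}. \tag{4}$$

When $M_{\rm f}>0$, define also

$$R=\frac{\sqrt2}{M_{\rm f}\sqrt\beta},\qquad\gamma=\frac{q(R^2-\mathcal E_\infty)}{2R},$$
$$T=\inf\{k\ge0:\mathcal L_k\le R^2\},\qquad T_{\rm exit}=\inf\{j\ge T:\mathcal L_j>R^2\}.$$

**Theorem 1 (Two-phase convergence; Anonymous, 2026, Theorem 1).** *Let the objectives be aligned and satisfy Assumptions 1–2 with $\mu_{\rm L}>0$. Let the feedback be unbiased and satisfy (2). Then the iterates (3) with $\eta=1/(2\beta)$ obey, for every $k\ge0$,*

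$$V_k\le\mathcal L_k\le2V_k+\frac{3\sigma_{\rm g}^2}{8\beta^2N}. \tag{5}$$

**(i) Far phase.** *If $M_{\rm f}>0$, then for every $k\ge0$,*

$$\mathbb E\sqrt{\mathcal L_{k\wedge T}}\le\sqrt{\mathcal L_0}-\gamma\,\mathbb E(k\wedge T). \tag{6}$$

*If also $\mathcal E_\infty<R^2$, then $T$ is almost surely finite and*

$$\mathbb ET\le\frac{\sqrt{\mathcal L_0}}\gamma=\frac{2R\sqrt{\mathcal L_0}}{q(R^2-\mathcal E_\infty)}. \tag{7}$$

**(ii) Near phase.** *If $M_{\rm f}>0$, then on $\{T<\infty\}$, for every integer $s\ge0$ and whatever the size of $\mathcal E_\infty$,*

$$\mathbb E\big[V_{T+s}\mathbf 1_{\{T_{\rm exit}\ge T+s\}}\mid\mathcal F_T\big]\le(1-q)^s\mathcal L_T+\mathcal E_\infty\{1-(1-q)^s\}. \tag{8}$$

**Quadratics.** *If $M_{\rm f}=0$, then for every $k\ge0$,*

$$\mathbb EV_k\le(1-2q)^k\mathcal L_0+\tfrac12\mathcal E_\infty\{1-(1-2q)^k\}. \tag{9}$$

### 5.2 Proof

**Normalization.** Divide all losses by $\beta$ and multiply the step by $\beta$. This divides $\mu_{\rm L},\sigma_{\rm g},\nu_\Delta$ by $\beta$ and multiplies $M_{\rm f}$ by $\sqrt\beta$. The iterates, the weights and all the claimed bounds are unchanged. After translating $x$ and subtracting constants from the losses, we may therefore assume

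$$\beta=1,\qquad\eta=\tfrac12,\qquad x_\star=0,\qquad f_i^\star=0.$$

Put $\sigma^2=\sigma_{\rm g}^2/N$ and $\nu=\nu_\Delta/\sqrt N$. Then (4) reads

$$q=\tfrac1{12}\mu_{\rm L}\le\tfrac1{12},\qquad q\mathcal E_\infty=\tfrac89\nu+\big(\tfrac{34}{36}+\tfrac23q\big)\sigma^2. \tag{10}$$

Each column of $\widehat J_k$ has conditional variance at most $\sigma^2$. By convexity of $\|\cdot\|^2$, so does $\widehat J_kw$ for any $\mathcal F_k$-measurable $w\in\Delta_m$. For such $w$,

$$\mathbb E_k\widehat J_kw=\nabla f_w(x_k),\qquad\mathbb E_k\|\widehat J_kw\|^2\le\|\nabla f_w(x_k)\|^2+\sigma^2. \tag{11}$$

**Lemma 1 (Three substitutions).** *Let $w\in\Delta_m$, $x,y\in\mathbb R^n$ and $p=\nabla f_w(y)$. Then*

$$\text{(a) } f_w(x)\le\langle p,y\rangle+\|x-y\|^2,\qquad\text{(b) }\|p\|^2\le\langle p,y\rangle,\qquad\text{(c) }\|p\|^2\le2f_w(y).$$

*Proof.* Smoothness at the minimizer $0$ gives $f_w(z)\le\frac12\|z\|^2$. Smoothness and then convexity at $y$ give, for all $x,z$,

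$$0\le f_w(x)\le f_w(y)+\langle p,x-y\rangle+\tfrac12\|x-y\|^2\le f_w(z)+\langle p,x-z\rangle+\tfrac12\|x-y\|^2. \tag{12}$$

Take $z=x-y$ for (a), $(x,z)=(y-p,\,p)$ for (b), and $(x,z)=(y-p,\,y)$ for (c). ∎

**1. Compare the selected weight with $v$.** Let $u=\widehat J_kw_{k+1}$. The score in (3) has a nonpositive derivative at $w_{k+1}$ in the direction $v-w_{k+1}$. Hence

$$\widehat\Delta_k^\top(v-w_{k+1})\le\tfrac12\langle u,\widehat J_kv-u\rangle\le\tfrac18\|\widehat J_kv\|^2 .$$

Let $e$ be the batch average of $Pr(x_k;\mathsf Z)$, so that $\mathbb E_ke=0$ and $\mathbb E_k\|e\|\le\nu$. The vector $\widehat\Delta_k$ equals $(f_i(x_k))_i+e$ plus a multiple of $\mathbf 1$, and $\mathbf 1$ is orthogonal to $v-w_{k+1}$. Since $\|w_{k+1}\|\le1$, the left side above is at least
$$f_v(x_k)-f_{w_{k+1}}(x_k)+e^\top v-\|e\|.$$
By (11) and Lemma 1(c), $\mathbb E_k\|\widehat J_kv\|^2\le2f_v(x_k)+\sigma^2$. Taking conditional expectations gives

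$$\mathbb E_kf_{w_{k+1}}(x_k)\ge\tfrac34f_v(x_k)-\nu-\tfrac18\sigma^2. \tag{13}$$

**2. Charge the selected gap to the energy.** Put $p_k=\nabla f_{w_k}(x_k)$ and $a_k=\langle p_k,x_k\rangle$. Lemma 1(b) gives $\|p_k\|^2\le a_k$, hence $\|p_k\|\le\|x_k\|$ and $0\le a_k\le V_k$. By (11),

$$\begin{aligned}\mathbb E_k\|x_{k+1}-x_k\|^2&\le\tfrac14(a_k+\sigma^2),\\ V_k-\mathbb E_kV_{k+1}=a_k-\mathbb E_k\|x_{k+1}-x_k\|^2&\ge\tfrac34a_k-\tfrac14\sigma^2.\end{aligned} \tag{14}$$

In particular $\mathbb E_kV_{k+1}\le V_k+\sigma^2/4$, so all $V_k$, $a_k$ and $\mathcal L_k$ are integrable. Jensen's inequality gives $\mathbb E_kV_{k+1}\ge\|x_k-p_k/2\|^2\ge V_k/4$. Therefore

$$V_k\le\mathcal L_k\le2V_k+\tfrac13\sigma^2, \tag{15}$$

which implies (5).

Now apply, in order, the second line of (14) at times $k+1$ and $k$, the first line of (14) together with $a_k\ge0$, and Lemma 1(a):

$$\begin{aligned}\mathcal L_k-\mathbb E_k\mathcal L_{k+1}&=\tfrac43\mathbb E_k[V_{k+1}-V_{k+2}]+\tfrac23\mathbb E_k[V_k-V_{k+1}]\\
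&\ge\mathbb E_ka_{k+1}+\tfrac12a_k-\tfrac12\sigma^2\\
&\ge\mathbb E_k\big[a_{k+1}+\|x_k-x_{k+1}\|^2\big]-\tfrac34\sigma^2\ \ge\ \mathbb E_kf_{w_{k+1}}(x_k)-\tfrac34\sigma^2.\end{aligned} \tag{16}$$

Lemma 1(a) holds for every triple $(w,x,y)$, so the dependence between $w_{k+1}$ and $x_{k+1}$ plays no role.

**3. Bound the gap of $v$ by its curvature.** Fix $x$, and put $\phi(t)=f_v(tx)$ and $b=M_{\rm f}\|x\|$. Since $0\preceq\nabla^2f_i\preceq I$, Assumption 2 gives

$$|\nabla^3f_i(tx)[x,x,x]|\le2b\;x^\top\nabla^2f_i(tx)x .$$

Averaging with the weights $v_i$ yields $\phi'''\ge-2b\phi''$. We have $\phi(0)=\phi'(0)=0$ and $\phi''\ge0$. Taylor's formula with integral remainder and $(1-t)^2\le1-t$ therefore give

$$\phi(1)-\tfrac12\phi''(0)=\tfrac12\int_0^1(1-t)^2\phi'''(t)\,dt\ge-b\int_0^1(1-t)\phi''(t)\,dt=-b\,\phi(1).$$

Because $\phi''(0)\ge\mu_{\rm L}\|x\|^2$, this says

$$f_v(x)\ge\frac{\mu_{\rm L}\|x\|^2}{2(1+M_{\rm f}\|x\|)}. \tag{17}$$

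Define $\psi(z)=z/(1+\sqrt z/R)$ for $z\ge0$, with $\psi(z)=z$ when $M_{\rm f}=0$. Then (17) reads $f_v(x_k)\ge3q\,\psi(2V_k)$. The function $\psi$ increases because its reciprocal decreases. Also $\psi(z+z')\le\psi(z)+z'$ for $z'\ge0$, because its denominator is nondecreasing and at least one. So (15) gives $\psi(2V_k)\ge\psi(\mathcal L_k)-\sigma^2/3$.

The gap $f_{w_{k+1}}(x_k)$ in (16) is nonnegative, so we may multiply it by $8/9$ before inserting (13). This gives

$$\mathcal L_k-\mathbb E_k\mathcal L_{k+1}\ge\tfrac23f_v(x_k)-\tfrac89\nu-\tfrac{31}{36}\sigma^2\ge2q\,\psi(\mathcal L_k)-\tfrac89\nu-\big(\tfrac{31}{36}+\tfrac23q\big)\sigma^2 .$$

Comparing with (10), we obtain the drift inequality

$$\mathbb E_k\mathcal L_{k+1}\le\mathcal L_k-2q\,\psi(\mathcal L_k)+q\mathcal E_\infty. \tag{18}$$

**4. Read off the phases.**

*Far phase.* On $\{T>j\}$ we have $\sqrt{\mathcal L_j}>R$. Thus $2\psi(\mathcal L_j)\ge R\sqrt{\mathcal L_j}$ and $\mathcal E_\infty\le\mathcal E_\infty\sqrt{\mathcal L_j}/R$, and (18) gives

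$$\mathbb E_j\mathcal L_{j+1}\le\mathcal L_j-2\gamma\sqrt{\mathcal L_j}\le\big(\sqrt{\mathcal L_j}-\gamma\big)^2 .$$

Whatever its sign, $\gamma\le qR/2<\sqrt{\mathcal L_j}$. By Jensen's inequality, $\mathbb E_j\sqrt{\mathcal L_{j+1}}-\sqrt{\mathcal L_j}\le-\gamma$ on the event $\{T>j\}\in\mathcal F_j$. Multiply by its indicator, take expectations and sum over $j<k$ to get (6). If $\mathcal E_\infty<R^2$, then $\gamma>0$ and (6) gives $\mathbb E(k\wedge T)\le\sqrt{\mathcal L_0}/\gamma$. Letting $k\to\infty$ proves (7).

*Near phase.* Fix a deterministic time $t$, and put

$$A_s=\{\mathcal L_j\le R^2\text{ for all }t\le j<t+s\},\qquad Y_s=\mathbb E_t[\mathcal L_{t+s}\mathbf 1_{A_s}].$$

The event $A_{s+1}$ belongs to $\mathcal F_{t+s}$ and is contained in $A_s$. On it, $2\psi(\mathcal L_{t+s})\ge\mathcal L_{t+s}$. So (18) gives

$$Y_{s+1}=\mathbb E_t\big[\mathbf 1_{A_{s+1}}\mathbb E_{t+s}\mathcal L_{t+s+1}\big]\le(1-q)Y_s+q\mathcal E_\infty .$$

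Since $Y_0=\mathcal L_t$, induction yields $Y_s\le(1-q)^s\mathcal L_t+\mathcal E_\infty\{1-(1-q)^s\}$. On $\{T=t\}$, the event $A_s$ coincides with $\{T_{\rm exit}\ge T+s\}$, and conditioning on $\mathcal F_T$ agrees with conditioning on $\mathcal F_t$. With $V_{t+s}\le\mathcal L_{t+s}$, this proves (8) on each $\{T=t\}$, hence on $\{T<\infty\}$.

*Quadratics.* If $M_{\rm f}=0$, then (18) gives $\mathbb E\mathcal L_{k+1}\le(1-2q)\mathbb E\mathcal L_k+q\mathcal E_\infty$. Induction and $V_k\le\mathcal L_k$ give (9). This completes the proof of Theorem 1. ∎

### 5.3 Comparison with the original proof

| Task | Source paper | This paper |
|---|---|---|
| Selection | First-order optimality against the current maximum-gap objective (Proposition A.1) | The same argument against the fixed weight $v$ |
| Delay | Interpolation inequality, descent in terms of gaps, gap transport, one-lag recursion (Lemmas A.1, A.3–A.5) | Lemma 1, the expansion (14) and the chain (16) |
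| Curvature | A nonlinear differential inequality for each objective, a logarithmic estimate, two degenerate cases (Lemma A.2) | One Taylor expansion of one mixture |
| Random entry time | Truncation, a random-time lemma, conditional Fatou (Appendix A.3.4, Lemma C.3) | Induction from a deterministic time |

Table 1: The ingredients of the two proofs. Numbering in the middle column is that of the source paper.

**Better constants.** The factor $8/9$ in Step 3 serves only to match the stated constants. Omitting it gives (18), and hence Theorem 1, with $q=3\mu_{\rm L}/(32\beta)$ and with $28$ in place of $34$ in $\mathcal E_\infty$.

**A weaker curvature assumption.** Assumption 2 is used only in the first display of Step 3. Theorem 1 therefore remains true if its inequality is weakened to
$$|\nabla^3f_i(x)[d,d,d]|\le2M_{\rm f}\sqrt\beta\,\|d\|\;d^\top\nabla^2f_i(x)d,$$
which is the condition of Bach (2010). This covers $\log\cosh$ with $\beta=M_{\rm f}=1$, a function that the source paper shows to violate Assumption 2 (its Appendix A.2.3).

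## 6 Conclusion

The gap at the old iterate can be charged directly to the progress of DUNAMOO. Up to noise, the energy falls by the selected gap, and the selected gap is at least three quarters of the gap of one fixed mixture. A Taylor expansion bounds that last gap from below, and both phases follow by stopping. The near-phase bound remains localized, which is unavoidable under these hypotheses by the source paper's Proposition A.3.

## Appendix A: General constant steps and selectors

The source paper deduces Theorem 1 from a more general statement. This appendix shows that our method proves that statement too. Nothing here is needed for Section 5.

We keep the normalization $\beta=1$, $x_\star=0$, $f_i^\star=0$, and allow any step $0<\eta\le1$. The columns of $\widehat J_k$ may come from any conditionally unbiased oracle with variance at most $\sigma^2$, so (11) still holds. The weight $w_{k+1}\in\Delta_m$ may come from any $\mathcal F_{k+1}$-measurable rule satisfying

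$$\mathbb E_kf_{w_{k+1}}(x_k)\ge\chi\max_if_i(x_k)-\varepsilon \tag{A.1}$$

for constants $0<\chi\le1$ and $\varepsilon\ge0$. With $c_+=1+2\eta^2$ and $c_-=(1-\eta)^2+2\eta^2$, redefine

$$\mathcal L_k=\frac{\mathbb E_kV_{k+1}+2\eta^2V_k}{c_-},\qquad q=\frac{\eta\chi\mu_{\rm L}}{3c_+},\qquad R=\frac{\sqrt{c_+/c_-}}{M_{\rm f}}\quad(M_{\rm f}>0),$$
$$\mathcal E_\infty=\frac{\eta^2\sigma^2(c_++2\eta+2q)+\frac43\eta\varepsilon}{c_-q}.$$

Define $\gamma,T,T_{\rm exit},\psi$ from these as before.

**Theorem A.1 (Anonymous, 2026, Theorem A.1).** *In this setting, under alignment, Assumptions 1–2 and $\mu_{\rm L}>0$, we have $V_k\le\mathcal L_k\le2V_k+\frac32\eta^2\sigma^2$. Parts (i), (ii) and the quadratic clause of Theorem 1 hold with the redefined quantities.*

*Proof.* Keep $p_k$ and $a_k$ from Step 2. Put $h_k=x_k-x_{k+1}$ and $D_k=2a_k-\eta\|p_k\|^2$. Lemma 1(b) gives $D_k\ge\|p_k\|^2$, so by (11),

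$$\mathbb E_k\|h_k\|^2\le\eta^2(D_k+\sigma^2),\qquad V_k-\mathbb E_kV_{k+1}\ge\eta D_k-\eta^2\sigma^2 .$$

As in Step 2, this gives integrability, and Jensen's inequality gives $\mathbb E_kV_{k+1}\ge(1-\eta)^2V_k$. Hence

$$V_k\le\mathcal L_k\le(c_+V_k+\eta^2\sigma^2)/c_- . \tag{A.2}$$

The claimed comparison follows from $2c_--c_+=(1-2\eta)^2\ge0$ and $c_-\ge2/3$.

Apply (12) with $w=w_{k+1}$, $x=x_k$, $y=x_{k+1}$ and $z=p_{k+1}$. Then use $\langle p_{k+1},h_k\rangle\le\frac14\|p_{k+1}\|^2+\|h_k\|^2$, followed by $a_{k+1}\ge\|p_{k+1}\|^2$ and $\eta\le1$:

$$f_{w_{k+1}}(x_k)\le a_{k+1}-\tfrac14\|p_{k+1}\|^2+\tfrac32\|h_k\|^2\le\tfrac34\big(D_{k+1}+2\|h_k\|^2\big).$$

The chain (16) becomes

$$\begin{aligned}c_-(\mathcal L_k-\mathbb E_k\mathcal L_{k+1})&\ge\eta\big(\mathbb E_kD_{k+1}+2\eta^2D_k\big)-c_+\eta^2\sigma^2\\
&\ge\eta\,\mathbb E_k\big[D_{k+1}+2\|h_k\|^2\big]-(c_++2\eta)\eta^2\sigma^2\\
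&\ge\tfrac43\eta\,\mathbb E_kf_{w_{k+1}}(x_k)-(c_++2\eta)\eta^2\sigma^2 .\end{aligned}$$

By (A.1), $\mathbb E_kf_{w_{k+1}}(x_k)\ge\chi f_v(x_k)-\varepsilon$. By (17), (A.2) and the two properties of $\psi$ from Step 3,

$$\tfrac43\eta\chi f_v(x_k)\ge2qc_-\,\psi(c_+V_k/c_-)\ge2qc_-\,\psi(\mathcal L_k)-2q\eta^2\sigma^2 .$$

Substituting and dividing by $c_-$ gives (18). Since $0<q\le1/3$, Step 4 applies unchanged. ∎
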